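# Models of Generic Sparsity: The Spectrum and Normalizing Constant of the G-Wishart Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Hodgkinson, Wang and Mahoney (2025) model trained feature matrices by inverse-Wishart-type laws on structured classes of matrices, and summarize each class by a single eigenvalue repulsion parameter. We ask what spectrum their model has when the structure is a *generic pattern of zeros* in the inverse feature matrix. The resulting ensemble is the G-Wishart distribution on a highly non-chordal graph, for which no Weyl formula is available. For every quasirandom sequence of graphs, we prove that the spectrum converges to the Marchenko–Pastur density multiplied by an explicit affine function. In the heavy-tailed regime, the feature spectrum contains two power laws, with exponents $5/2$ and $3/2$. We also find the logarithm of the G-Wishart normalizing constant in closed form up to $o(N^2)$, and show that for arbitrary graphs it is stable in the cut distance. Applications include edge ratios in Bayesian structure learning and the volume of the set of correlation matrices with prescribed zeros.

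## 1. Introduction

Heavy-tailed spectra are common in trained neural networks, and several mechanisms have been proposed for them. Hodgkinson et al. (2025) single out *matrix structure*. They restrict a Master Model for feature matrices to a structured class, count the eigenvalue repulsions that survive, and pass to a beta-ensemble with the same count. The resulting spectrum is the Marchenko–Pastur (MP) law or its high-temperature version.

Their examples, such as block-diagonal and Kronecker-like matrices, have eigenvectors that range over a group. This is why the eigenvalue densities can be computed. A typical pattern of zeros has no such symmetry. *What does the Master Model give when the same number of zeros is placed generically?* We answer this question exactly. Our contributions are as follows.

- **The Limiting Spectrum.** For every quasirandom pattern, the limit is a *tilted Marchenko–Pastur* (TMP) law, which is a mixture of an MP law and a semicircle law on the same interval. It is never the law predicted by counting repulsions.
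- **Stability for All Patterns.** The suitably scaled logarithm of the G-Wishart normalizing constant is stable in the cut distance between graphs.
- **Connections with Graphical Models.** For quasirandom graphs, we evaluate this constant, its change when one edge is added, and the volume of the corresponding section of the elliptope.

Section 2 reviews earlier approaches. Section 3 sets up the model, Section 4 gives its spectrum, and Section 5 contains applications. All proofs are in the appendices.

## 2. Matrix Structure and Spectra

The G-Wishart distribution is the standard conjugate prior for a precision matrix with zeros prescribed by a graph (Roverato, 2002; Atay-Kayis & Massam, 2005). Four lines of work bear on our question.

- **Counting Repulsions.** In each class treated by Hodgkinson et al. (2025, Appendices F–G), the number of repulsion factors is the dimension of the class minus the matrix size $N$. They prove that this count determines their variational parameter $\kappa^*$ for Weyl factors of product form, and use it as a heuristic otherwise. For a pattern of density $p$, the count gives $\kappa^*\sim pN$, and hence an MP law.
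- **Chordal Graphs.** For chordal graphs, the normalizing constant is a product of gamma functions (Dawid & Lauritzen, 1993; Letac & Massam, 2007). The closest spectral results that we know are those of Nakashima & Graczyk (2020), who treat Wishart ensembles on a family of chordal graphs with homogeneous cones.
- **Non-Chordal Graphs.** Uhler et al. (2018) give exact series for the normalizing constant, and Wong et al. (2024) give Fourier integrals. Both grow in complexity with the distance from chordality. Mohammadi et al. (2023) approximate the effect of one edge through the number of common neighbors of its endpoints.
- **Sections of the Semidefinite Cone.** Volumes have been studied for Gaussian sections in expectation (Breiding et al., 2019) and for sections with few constraints (Doğan et al., 2022). Hansen (2026) treats the volume and spectrum of correlation matrices without zeros. Our sections are deterministic and have codimension of order $N^2$.

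To our knowledge, neither the spectrum nor the order-$N^2$ term of the log-normalizing constant was known for Erdős–Rényi graphs. Table 1 compares the answer with the classical cases.

| Structure | Repulsion count $\kappa$ | Spectrum of the inverse, up to scale | Feature power laws at $a=0$ |
|---|---|---|---|
| No zeros | $N$ | $\mathbf{MP}_{1/(1+a)}$ | $\lambda^{-3/2}$ |
| $1/p$ equal diagonal blocks | $\sim pN$ | $\mathbf{MP}_{p/(p+a)}$ | $\lambda^{-3/2}$ |
| **Quasirandom, density $p$** | $\sim pN$ | $\mathbf{TMP}_{\gamma,\xi}$ | $\lambda^{-5/2}$, then $\lambda^{-3/2}$ |

*Table 1. Patterns with the same count can have different spectra. The parameters are defined in Sections 3 and 4.*

> **Metatheorem** (Theorems 3.2, 4.1 and 5.1). To leading order, the normalizing constant depends on a pattern of zeros only through its large-scale edge densities. When these are constant, the normalizing constant and the spectrum are both explicit functions of one root of a quartic.

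## 3. Modeling Framework

### 3.1 The Master Model on a Graph

Let $G=([N],E)$ be a graph with adjacency matrix $A$. Let $P_G$ be the cone of positive definite matrices whose off-diagonal entries vanish outside $E$, with Lebesgue measure $dK=\prod_i dK_{ii}\prod_{e\in E}dK_e$. The Master Model is

$$q(dM)\propto(\det M)^{-\alpha}e^{-\beta\operatorname{tr}(\Sigma M^{-1})}\,\pi(dM).$$

We choose $\pi$ so that $M^{-1}$ is uniform on $P_G$. The zeros then express conditional independence. For equal diagonal blocks, this choice differs from a uniform $M$ only by a shift of $\alpha$.

We take $\Sigma$ positive and diagonal, and $\delta=2\alpha+2$ an integer with $\delta\ge2$. Then $K=\frac{2\beta}{N}\Sigma^{1/2}M^{-1}\Sigma^{1/2}$ has the G-Wishart density

$$q(K)\propto(\det K)^{(\delta-2)/2}e^{-N\operatorname{tr}K/2},\qquad K\in P_G. \tag{1}$$

The usual normalizing constant is

$$I_G(\delta)=\int_{P_G}(\det K)^{(\delta-2)/2}e^{-\operatorname{tr}K/2}\,dK .$$

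### 3.2 Generic Patterns

All limits are as $N\to\infty$, with $G$ and $\delta$ depending on $N$. We write $\|\cdot\|$ for the operator norm and $J$ for the all-ones matrix.

**Definition 3.1** (Chung et al., 1989). A sequence of graphs is *$p$-quasirandom* if $\|A-pJ\|=o(N)$.

Erdős–Rényi graphs have this property almost surely, and Paley graphs have it with $p=1/2$. More generally, $\|A-A'\|=o(N)$ is equivalent to the cut distance between two labeled graphs tending to zero. Our first result, proved in Appendix B, holds for all graphs.

**Theorem 3.2 (Stability).** *Let $\delta=O(N)$, and let $G,G'$ be graphs on $[N]$ with $\|A-A'\|=o(N)$. Then*

$$\log I_G(\delta)-\log I_{G'}(\delta)=\tfrac12(|E|-|E'|)\log N+o(N^2).$$

In Sections 4 and 5 we assume that

$$G\text{ is }p\text{-quasirandom with }0<p<1,\qquad \delta/N\to a\in[0,\infty). \tag{H}$$

The case $a=0$ includes the common Bayesian choice $\delta=3$.

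## 4. Spectral Behavior

### 4.1 The TMP Spectral Density

For $0<\gamma\le1$, let $\rho_\gamma(x)=\sqrt{(\gamma_+-x)(x-\gamma_-)}/(2\pi\gamma x)$ be the MP density on $[\gamma_-,\gamma_+]$, where $\gamma_\pm=(1\pm\sqrt\gamma)^2$. Define $\mathbf{TMP}_{\gamma,\xi}$ by the density

$$\rho_{\gamma,\xi}(x)=\big(\xi+(1-\xi)x\big)\rho_\gamma(x).$$

Since $x\rho_\gamma(x)$ is a semicircle density, this is a mixture with weights $\xi$ and $1-\xi$. Given $(p,a)$, let $\xi$ be the unique root in $(0,1)$ of

$$(\xi-p)(\xi+a)=\xi^2(1-\xi)^2, \tag{2}$$

and set

$$\gamma=\frac{\xi}{a+\xi},\qquad \sigma=a+\xi^2,\qquad v(p,a)=\frac{(1-p)\,\gamma\sigma^2}{p\,(1-\xi)}. \tag{3}$$

**Theorem 4.1 (TMP).** *Under (H), the empirical spectral distribution of $K/\sigma$ converges weakly in probability to $\mathbf{TMP}_{\gamma,\xi}$.*

The proof is in Appendices C and D. We write $K$ as the Gram matrix of vectors that are orthogonal along non-edges, so that each vector is confined to a subspace determined by the others. A quasirandom graph is close to all of its relabelings. A weighted form of Theorem 3.2 then forces almost all pairs of these subspaces to have the same overlap, and this closes the resolvent equations.

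An MP law is determined by its support, so no rescaling makes the limit an MP law. For $\gamma=1$, the same shape appears in Dean & Majumdar (2008) for Gaussian ensembles confined by a wall.

### 4.2 Including Population Covariance

Let $\rho(\lambda)=\lambda^{-2}\rho_{\gamma,\xi}(1/\lambda)$ be the reciprocal law.

**Theorem 4.2.** *Assume (H). Suppose that the diagonal entries of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$ and that their empirical distribution converges to $\mu_\Sigma$. Then the empirical spectral distribution of $\frac{N\sigma}{2\beta}M$ converges weakly in probability to $\mu_\Sigma\boxtimes\rho$.*

### 4.3 Tail Behavior

Substituting (2) and (3) into $\rho$ gives the following.

**Corollary 4.3.** *If $a>0$, then $\rho$ has bounded support. If $a=0$, then $p=\xi^2(2-\xi)$ and*

$$\rho(\lambda)=\frac1\pi\Big(\xi\lambda^{-3/2}+(1-\xi)\lambda^{-5/2}\Big)\sqrt{1-\frac1{4\lambda}},\qquad\lambda\ge\frac14 .$$

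*Remark.* The exponent $5/2$ dominates up to $\lambda=(1-\xi)/\xi$, which is asymptotic to $\sqrt{2/p}$ as $p\to0$. More generic zeros therefore make the decay *steeper* over a longer range. The far tail of the limiting density of $K^{-1}$ is $\lambda^{-3/2}/\pi$ for every $p$. Placing the same number of zeros in block form multiplies this tail by $p^{-1/2}$.

## 5. Applications

The results of this section are proved in Appendix E.

### 5.1 Normalizing Constants

**Theorem 5.1.** *Under (H),*

$$\log I_G(\delta)=N\log\!\big(2^{\delta/2}\Gamma(\delta/2)\big)+\frac{|E|}2\log(2\pi N)+\frac{N^2}4\,\Phi(p,a)+o(N^2),$$

*where $\Phi(p,a)=\int_0^p\log v(s,a)\,ds$. Explicitly,*

$$\Phi=p\log\frac{\gamma\sigma^2}{p}+(1-p)\log\frac{1-\xi}{1-p}+a^2\log\Big(1+\frac\xi a\Big)+2a\log\Big(1+\frac{\xi^2}a\Big)+(1-a)\xi-p-\frac32\xi^2,$$

*with the third and fourth terms equal to zero when $a=0$.*

As a check, letting $p\to1$ gives $\Phi=2\int_0^1(1-x)\log(a+x)\,dx$. This is the value required by the classical Wishart constant, which the proof does not use.

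### 5.2 Edge Ratios

Bayesian structure learning compares graphs that differ in one pair $e$. Write $G+e$ and $G-e$ for $G$ with this pair present and absent.

**Proposition 5.2.** *Under (H), uniformly outside a set of $o(N^2)$ pairs,*

$$\frac{I_{G+e}(\delta)}{I_{G-e}(\delta)}=(1+o(1))\sqrt{2\pi N\,v(p,a)} .$$

The approximation of Mohammadi et al. (2023), which was designed for sparse graphs, amounts here to replacing $v$ by $a+p^2$. For fixed $\delta$, the true value is $v=\xi^2(1+\xi-\xi^2)/(2-\xi)$. The approximation thus underestimates the ratio by a factor of about $1.12$ at $p=1/2$ and $1.95$ at $p=1/10$. As $p\to0$, the factor is asymptotic to $1/(2\sqrt p)$.

### 5.3 Correlation Matrices with Prescribed Zeros

Let $\mathcal E_G\subset\mathbb R^{E}$ be the set of matrices in $P_G$ with unit diagonal.

**Proposition 5.3.** *Let $G$ be $p$-quasirandom, with $p=\xi^2(2-\xi)$ and $0<\xi<1$. Then*

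$$\log\operatorname{vol}\mathcal E_G=\frac{|E|}2\log\frac{2\pi e^2}{p^2N}+\frac{N^2}4\Phi(p,0)+o(N^2).$$

*If $\Omega$ is uniform on $\mathcal E_G$, the empirical spectral distribution of $(2-\xi)\Omega$ converges weakly in probability to $\mathbf{TMP}_{1,\xi}$.*

## 6. Conclusions

The Master Model is solvable on generic patterns of zeros, although its eigenvalue density is not explicit. The solution shows that the arrangement of the constraints matters as well as their number. Blocks amplify the heavy tail, while generic zeros leave its far end unchanged and add a steeper power law before it.

Our results assume a fixed density $p$, integer $\delta$ and diagonal $\Sigma$. We have not treated vanishing densities, non-diagonal $\Sigma$, or zeros imposed on $M$ itself.

---

## Appendix A. Conditional Laws of Rows and Edges

Put $n=N+\delta-1$ and fix $L$ with $n\le LN$. For $n\times n$ matrices, write $\tau(B)=N^{-1}\operatorname{tr}B$. Let $d_i$ be the degree of $i$, and $c_{ij}$ the number of common neighbors of $i$ and $j$. The notation $k\not\sim i$ means that $k\ne i$ and $k$ is not adjacent to $i$.

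For a symmetric matrix $\Lambda$ with entries in $[0,1]$, define

$$Z_G(\Lambda)=N^{|E|/2}\int_{P_G}(\det K)^{(\delta-2)/2}\exp\Big(-\frac N2\operatorname{tr}K-\frac N2\sum_{e\in E}\Lambda_eK_e^2\Big)dK .$$

Let $\mathbb E_{G,\Lambda}$ denote expectation under the normalized integrand. This law is log-concave because $\delta\ge2$. For $\Lambda=0$ it is (1), and

$$Z_G(0)=N^{-(N\delta+|E|)/2}I_G(\delta). \tag{A.1}$$

Let $O$ be an independent uniform $n\times N$ matrix with orthonormal columns. The columns $x_1,\dots,x_N$ of $X=OK^{1/2}$ are linearly independent and have Gram matrix $K$. They form an orthogonal representation of $G$ in the sense of Lovász et al. (1989). Define

$$\Pi_i=\lim_{s\to\infty}\Big(I+\sum_{k\sim i}\Lambda_{ik}x_kx_k^\top+s\sum_{k\not\sim i}x_kx_k^\top\Big)^{-1},\qquad q_{ij}=\tau(\Pi_i\Pi_j). \tag{A.2}$$

Then $0\preceq\Pi_i\preceq I$. The matrix $q$ does not depend on $O$, is positive semidefinite, and has entries in $[0,L]$. When $\Lambda=0$, $\Pi_i$ is the orthogonal projection onto $\{x_k:k\not\sim i\}^\perp$, and has rank $\delta+d_i$.

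The next two lemmas use Schur complement factorizations familiar from G-Wishart sampling (see Wang & Li, 2012).

**Lemma A.1 (One Row).** *Let $\Lambda=0$. Given $(x_l)_{l\ne k}$, the vector $x_k$ has law $\mathcal N(0,\Pi_k/N)$.*

*Proof.* Delete the index $k$ to obtain $K'$ and $X'$. Put $g=(K_{lk})_{l\ne k}$ and $S=K_{kk}-g^\top K'^{-1}g$, so that $\det K=S\det K'$. Given $K'$, the variables $S$ and $g$ are independent. Here $NS\sim\chi^2_\delta$, and $g$ has density proportional to $\exp(-\frac N2g^\top K'^{-1}g)$ on the vectors supported on the neighbors of $k$. The law of $X'$ given $K$ depends only on $K'$, so the same description holds given $X'$.

The projection of $x_k$ onto the range of $X'$ is $X'K'^{-1}g$, with squared length $g^\top K'^{-1}g$. It is therefore an isotropic Gaussian of variance $1/N$ on the part of that range orthogonal to $\{x_l:l\not\sim k\}$. The remaining component has squared length $S$ and a uniform direction in a space of dimension $\delta$. It is an independent isotropic Gaussian of the same variance. ∎

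**Lemma A.2 (One Edge).** *Fix a pair $e=ij$, and let $G\triangle e$ be $G$ with this pair switched. Put $\psi(x,\lambda)=\frac12\log\frac{2\pi x}{1+\lambda x}$. There is a function $\ell_e$ of $K$ with the following properties.*

*(a) $Z_{G\triangle e}(\Lambda)/Z_G(\Lambda)$ equals $\mathbb E_{G,\Lambda}\exp(\ell_e)$ if $e\notin E$, and $\mathbb E_{G,\Lambda}\exp(-\ell_e)$ if $e\in E$.*

*(b) Let $\eta>0$. Suppose that $\delta\ge\eta N$, or that $\Lambda=0$ and $c_{ij}\ge\eta N$. Then for $N\ge N_0(\eta,L)$ and every $K$,*

$$q_{e}\ge\eta/2,\qquad|\ell_e-\psi(q_e,\Lambda_e)|\le C(\eta,L)N^{-1/2}.$$

*(c) If $e\in E$, then $N\,\mathbb E_{G,\Lambda}K_e^2\le L$. If also $\Lambda=0$, then $|N\,\mathbb EK_e^2-\mathbb Eq_e|\le2/N$.*

*Proof.* Delete $i$ and $j$ to obtain $K'$ and $X'$. Let $g_i,g_j$ be the corresponding columns of $K$, restricted to the remaining indices, and let $S$ be the $2\times2$ Schur complement of $K'$.

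First consider the law on $G+e$ with $\Lambda_e$ replaced by zero. Given $K'$, the density factorizes, so $S,g_i,g_j$ are independent. The matrix $S$ is Wishart with $\delta+1$ degrees of freedom and scale $I/N$. Also $g_i\sim\mathcal N(0,W_i/N)$, where $W_i$ is obtained by restricting $K'^{-1}+\operatorname{diag}(\Lambda_{ik})_k$ to the neighbors of $i$, inverting, and padding with zeros. The same holds for $j$.

Define $\Pi_i',\Pi_j'$ by (A.2), omitting the terms in $x_i$ and $x_j$. Identify the range of $X'$ with $\mathbb R^{N-2}$ through the isometry $X'K'^{-1/2}$. Then

$$\Pi_i'=K'^{-1/2}W_iK'^{-1/2}\oplus I_{\delta+1}.$$

The difference $\Pi_i'-\Pi_i$ has rank and norm at most one. Hence $q'=\tau(\Pi_i'\Pi_j')$, which is a function of $K'$, satisfies $|q'-q_e|\le2/N$.

Given $K'$, the entry $K_e=S_{12}+g_i^\top K'^{-1}g_j$ is distributed as $y_i^\top y_j$, for independent $y_i\sim\mathcal N(0,\Pi'_i/N)$ and $y_j\sim\mathcal N(0,\Pi'_j/N)$. Thus $\sqrt NK_e$ has conditional density

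$$f(z)=\mathbb E_V\,(2\pi V)^{-1/2}e^{-z^2/2V},\qquad V=y_i^\top\Pi_j'y_i,\quad\mathbb EV=q',\quad\operatorname{Var}V\le2L/N .$$

Integrating the joint density over the slice $\sqrt NK_e=z$ gives a version of this density that is log-concave and positive on $\mathbb R$, hence continuous. It therefore agrees with $f$ at $z=0$.

It follows that the unnormalized marginals of $K'$ in $Z_{G-e}(\Lambda)$ and $Z_{G+e}(\Lambda)$ are a common function multiplied, respectively, by

$$\phi_0=f(0)=\mathbb E_V(2\pi V)^{-1/2},\qquad\phi_1=\int f(z)e^{-\Lambda_ez^2/2}dz=\mathbb E_V(1+\Lambda_eV)^{-1/2}.$$

This proves (a) with $\ell_e=\log(\phi_1/\phi_0)$.

For (b), note that $\Pi_i'$ and $\Pi_j'$ both act as the identity on a subspace of dimension $k=\delta+1$. If $\Lambda=0$, we may take $k=\delta+1+c_{ij}$. So $V$ dominates a $\chi^2_k/N$ variable with $k\ge\eta N$. This gives $q'\ge\eta$ and $\mathbb EV^{-1}\le N/(k-2)$. Since

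$$|V^{-1/2}-q'^{-1/2}|\le\frac{|V-q'|}{q'\sqrt V},$$

Cauchy–Schwarz gives $\phi_0=(2\pi q')^{-1/2}+O(N^{-1/2})$. The integrand of $\phi_1$ is Lipschitz in $V$, so $\phi_1=(1+\Lambda_eq')^{-1/2}+O(N^{-1/2})$. This proves (b).

Finally, $f$ has second moment $q'\le L$, and reweighting by a decreasing function of $z^2$ cannot increase it. This proves (c). ∎

**Lemma A.3 (Covariance).** *Under $\mathbb E_{G,\Lambda}$, the entries $(K_e)_{e\in E}$ are centered and uncorrelated. If $\Lambda=0$, the covariance matrix of all $N+|E|$ coordinates has norm at most $2L/N$.*

*Proof.* The law is invariant under conjugation by diagonal sign matrices. This proves the first claim and shows that $K_e$ is uncorrelated with $K_{kk}$. For $\Lambda=0$, Lemma A.1 shows that $NK_{kk}\sim\chi^2_{\delta+d_k}$, independently of the other diagonal entries. The covariance is therefore diagonal, and the bound follows from $\delta+d_k\le LN$ and Lemma A.2(c). ∎

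## Appendix B. Proof of Theorem 3.2

**Lemma B.1.** *Let $\psi$ be continuous on $[-L,L]^2$ and let $\varepsilon>0$. There is a constant $C$ such that*

$$\Big|N^{-2}\sum_{i,j}B_{ij}\,\psi(Q_{ij},Q'_{ij})\Big|\le\varepsilon+C\|B\|/N$$

*whenever $|B_{ij}|\le1$ and $Q,Q'$ are positive semidefinite with diagonal entries at most $L$.*

*Proof.* Approximate $\psi$ within $\varepsilon$ by a polynomial. By the Schur product theorem, each monomial gives a positive semidefinite matrix $T$ with trace $O(N)$. Now use $|\operatorname{tr}(BT)|\le\|B\|\operatorname{tr}T$. ∎

By (A.1), Theorem 3.2 is the case $\Lambda=0$ of the next statement. Since its sequences are arbitrary, the estimate is uniform over them, given a bound on $\delta/N$ and a rate for $\|A-A'\|/N\to0$.

**Proposition B.2.** *Let $\delta=O(N)$ and $\|A-A'\|=o(N)$. Let $\Lambda$ be positive semidefinite with entries in $[0,1]$. Then $\log Z_{G'}(\Lambda)-\log Z_G(\Lambda)=o(N^2)$.*

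*Proof.* **Step 1: raising $\delta$.** Let $k\ge1$ be an integer with $\eta=k/N\le1/2$. For every graph,

$$\eta^{\eta N^2/2}e^{-\eta N^2/2}\le\frac{Z_G(\Lambda;\delta+k)}{Z_G(\Lambda;\delta)}\le(1-\eta)^{-(N\delta/2+|E|)}. \tag{B.1}$$

For the lower bound, restrict the numerator to $\eta I+P_G$. Then use that $\det(K+\eta I)$ is at least $\det K$ and at least $\eta^N$. For the upper bound, use $\det K\le e^{\operatorname{tr}K}$ and substitute $K=\tilde K/(1-\eta)$, which only strengthens the quadratic penalty.

Thus raising $\delta$ by $\eta N$ changes $\log Z$ by $O(\eta\log(1/\eta)N^2)$. As $\eta$ can be taken arbitrarily small, it suffices to treat $\delta\ge\eta N$ for fixed $\eta>0$.

**Step 2: a one-sided comparison.** Obtain $G_t$ from $G$ by switching, independently with probability $t$, each pair on which $G$ and $G'$ differ. Let $A_t$ be its adjacency matrix and put $\varphi(t)=\mathbb E\log Z_{G_t}(\Lambda)$. Differentiating the product measure gives

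$$\varphi'(t)=\frac1{1-t}\,\mathbb E\sum_{e:\,(A_t)_e\ne A'_e}\log\frac{Z_{G_t\triangle e}(\Lambda)}{Z_{G_t}(\Lambda)}.$$

By Lemma A.2, each logarithm is bounded, so $|\varphi'|\le CN^2$. Apply Jensen's inequality in Lemma A.2(a), and then Lemma A.2(b). For both additions and deletions the inequality has the same direction, and we obtain

$$\varphi'(t)\ge\frac1{2(1-t)}\,\mathbb E\,\mathbb E_{G_t,\Lambda}\sum_{i\ne j}(A'-A_t)_{ij}\,\psi(q_{ij},\Lambda_{ij})-O(N^{3/2}).$$

The matrix $A'-A_t-(1-t)(A'-A)$ has independent centered entries above the diagonal, bounded by one. The expected trace of its fourth power is $O(N^3)$, so $\mathbb E\|A'-A_t\|=o(N)$ uniformly in $t$.

Extend $\psi$ continuously from $[\eta/2,L]\times[0,1]$, and apply Lemma B.1 for each realization of $G_t$ and $K$. For every $\varepsilon>0$, this gives $\varphi'(t)\ge-o(N^2)$ uniformly on $[0,1-\varepsilon]$. Hence

$$\log Z_{G'}(\Lambda)-\log Z_G(\Lambda)\ge-C\varepsilon N^2-o(N^2).$$

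Let $\varepsilon\to0$. Exchanging $G$ and $G'$ gives the reverse inequality. ∎

## Appendix C. Homogeneity of the Overlaps

From now on, (H) holds and $\Lambda=0$ unless indicated. For an array $Y$, write $\langle Y\rangle=N^{-2}\sum_{i,j}Y_{ij}$. Products inside these brackets are entrywise.

We use two results on a log-concave random vector $Y$ in $\mathbb R^d$, $d\ge2$. In both, $C$ is universal.

- **Thin shell** (Klartag & Lehec, 2025). If $Y$ is centered with identity covariance, then $\operatorname{Var}|Y|^2\le Cd$.
- **Poincaré inequality** (Klartag, 2023). For Lipschitz $f$, we have $\operatorname{Var}f(Y)\le C\log d\,\|\operatorname{Cov}Y\|\,\mathbb E|\nabla f(Y)|^2$.

The first extends to centered $Y$ with $\operatorname{Cov}Y\preceq I$. To see this, add an independent centered Gaussian $Y'$ with covariance $I-\operatorname{Cov}Y$. The sum is isotropic and log-concave, and conditioning on $Y$ gives $\operatorname{Var}|Y|^2\le\operatorname{Var}|Y+Y'|^2$.

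### C.1 Removing Exceptional Pairs

Quasirandomness gives $|(A-pJ)\mathbf 1|=o(N^{3/2})$ and

$$\|A^2-p^2NJ\|_F\le2N\|A-pJ\|=o(N^2).$$

So $d_i=(p+o(1))N$ for all but $o(N)$ vertices, and $c_{ij}=(p^2+o(1))N$ for all but $o(N^2)$ pairs. Set

$$T_i=\{k:\ k\not\sim i,\ c_{ik}\ge p^2N/2\}.$$

Let $P_i$ and $P_{i,k}$ be the projections onto $\{x_l:l\in T_i\}^\perp$ and $\{x_l:l\in T_i\setminus\{k\}\}^\perp$. Only $o(N^2)$ non-adjacent pairs were discarded, so

$$P_i\succeq\Pi_i,\qquad\frac1N\sum_i\tau(P_i-\Pi_i)=o(1),\qquad\big\|(\mathbf 1\{k\in T_i\})_{i,k}-(1-p)J\big\|=o(N). \tag{C.1}$$

Put $\Delta_{ik}=x_k^\top P_{i,k}x_k$. For $k\in T_i$, the Schur complement formula gives $1/\Delta_{ik}=((K_{T_iT_i})^{-1})_{kk}$.

Consider the vectors $x_l$ for which $l\ne k$ is not a common neighbor of $i$ and $k$. Their orthogonal complement has dimension $\delta+c_{ik}$ and lies in the ranges of both $\Pi_k$ and $P_{i,k}$. By Lemma A.1, $N\Delta_{ik}$ dominates a $\chi^2_{\delta+c_{ik}}$ variable. Therefore

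$$\mathbb E\,\Delta_{ik}^{-1}\le2/p^2\qquad(k\in T_i). \tag{C.2}$$

### C.2 Almost All Overlaps Agree

**Proposition C.1.** *Let $Q=\mathbb Eq$ and $v_N=\langle Q\rangle$. Then $\mathbb E\langle(q-v_N)^2\rangle\to0$, and $a+p^2-o(1)\le v_N\le L$.*

*Proof.* The ranges of $\Pi_i$ and $\Pi_j$ share a subspace of dimension $\delta-1+c_{ij}$. So $Nq_{ij}\ge\delta-1+c_{ij}$, which gives the lower bound on $v_N$. The upper bound follows from $q_{ij}\le L$.

**Step 1: the means agree.** The matrix $\Lambda=Q/L$ is positive semidefinite with entries in $[0,1]$. Keeping it fixed, define for any graph $H$ on $[N]$

$$f_H(s)=N^{-2}\log Z_H(s\Lambda),\qquad 0\le s\le1 .$$

With $Y=(\sqrt{N\Lambda_e}\,K_e)_{e\in E(H)}$, we have

$$f_H'(s)=-\frac{\mathbb E_{H,s\Lambda}|Y|^2}{2N^2},\qquad f_H''(s)=\frac{\operatorname{Var}_{H,s\Lambda}|Y|^2}{4N^2}.$$

By Lemmas A.2(c) and A.3, $Y$ is centered and log-concave with covariance at most $LI$. The thin-shell bound gives $0\le f_H''\le CL^2$.

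If $H$ is a relabeling of $G$, its adjacency matrix is within $2\|A-pJ\|=o(N)$ of $A$. Proposition B.2 gives $\sup_s|f_H-f_G|\to0$, uniformly over relabelings. By Taylor's formula, for every $s\in(0,1]$,

$$|f_H'(0)-f_G'(0)|\le\frac2s\sup|f_H-f_G|+CL^2s .$$

So the left side tends to zero uniformly.

By Lemma A.2(c), $-4Lf_G'(0)=\langle AQ^2\rangle+o(1)$. The average of $-4Lf_H'(0)$ over all relabelings is $\langle Q\rangle\langle AQ\rangle+o(1)$. Hence

$$\langle AQ^2\rangle=\langle Q\rangle\langle AQ\rangle+o(1).$$

Lemma B.1 with $B=A-pJ$ lets us replace $A$ by $p$ on both sides. This yields $\langle(Q-v_N)^2\rangle\to0$.

**Step 2: the overlaps concentrate.** Let $s=\sqrt N$, and let $B_i$ be $(s^{-1}I+K_{T_iT_i})^{-1}$, padded with zeros. Put $\tilde\Pi_i=I-XB_iX^\top$. Then $P_i\preceq\tilde\Pi_i\preceq I$, and by (C.2),

$$\mathbb E\,\tau(\tilde\Pi_i-P_i)=\frac1N\mathbb E\operatorname{tr}(I+sK_{T_iT_i})^{-1}\le\frac2{p^2s}.$$

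With (C.1), this shows that $\tilde q_{ij}=\tau(\tilde\Pi_i\tilde\Pi_j)$ satisfies $\mathbb E\langle|\tilde q-q|\rangle\to0$. Both arrays are bounded, so also $\mathbb E\langle(\tilde q-q)^2\rangle\to0$.

Next,

$$N\tilde q_{ij}=n-\operatorname{tr}B_iK-\operatorname{tr}B_jK+\operatorname{tr}B_iKB_jK,\qquad dB_i=-B_i\,(dK)\,B_i .$$

The gradient of $N\tilde q_{ij}$ is a signed sum of $B_i$, $B_iKB_i$, $B_iKB_j$, $B_iKB_jKB_i$, and the four matrices with $i$ and $j$ exchanged. Each has norm at most $s$, because $K=X^\top X$ and

$$\|B_i\|\le s,\qquad\|XB_i\|^2\le s,\qquad\|XB_iX^\top\|\le1 .$$

So $\|\nabla\tilde q_{ij}\|_F\le8s/\sqrt N=8$. The Poincaré inequality and Lemma A.3 give $\operatorname{Var}\tilde q_{ij}=O(\log N/N)$. Thus $\mathbb E\langle(q-Q)^2\rangle\to0$, and Step 1 completes the proof. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

Let $D=\operatorname{diag}(D_k)$ be deterministic, with entries in a fixed compact subset of $(0,\infty)$ and limiting spectral distribution $\nu$. Let $\mu_N$ be the empirical spectral distribution of $D^{1/2}KD^{1/2}$. Put $m=a+p$. For a probability measure $\mu$ on $[0,\infty)$, write

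$$u_\mu(t)=\int\frac{x}{x+t}\,\mu(dx),\qquad t>0 .$$

For $\theta>0$, say that $\mu$ *solves the $(\theta,\nu)$-system* if, for every $t>0$, there is $r\in[0,m]$ such that $u=u_\mu(t)$ satisfies

$$u=\int\frac{xr}{t+xr}\,\nu(dx),\qquad(1+a-u-r)\int\frac{x}{t+xr}\,\nu(dx)=\theta(m-r)(1-u). \tag{D.1}$$

### D.1 Deriving the System

We use leave-one-out identities in the manner of Silverstein & Bai (1995).

**Lemma D.1.** *Suppose that, along a subsequence, $v_N\to v_*$ and $\mu_N$ converges in law to a possibly random measure $\mu$. Then $\mu$ almost surely solves the $(\theta_*,\nu)$-system, where $\theta_*=(1-p)/(pv_*)$.*

*Proof.* Fix $t>0$ and put

$$w_k=D_k/t,\qquad R=\Big(I+\sum_kw_kx_kx_k^\top\Big)^{-1},\qquad\bar\Pi=\frac1N\sum_k\Pi_k .$$

Define the bounded random variables

$$u=\tau(I-R)=u_{\mu_N}(t),\qquad r=\tau(\bar\Pi R),\qquad\zeta_i=\tau(\bar\Pi RP_i).$$

Note that $0\le r\le\tau(\bar\Pi)\to m$. We write $\approx$ when the mean square of the difference, averaged over the free indices, tends to zero.

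**Step 1: quadratic forms.** If $\|B\|\le1$ and $B$ is a function of $(x_l)_{l\ne k}$, Lemma A.1 gives

$$\mathbb E\big(x_k^\top Bx_k-\tau(\Pi_kB)\big)^2\le2L/N. \tag{D.2}$$

The Gram matrix of $(\Pi_k-\bar\Pi)_k$, for the inner product defined by $\tau$, is $(I-J/N)(q-v_NJ)(I-J/N)$. Its operator norm is at most $N\langle(q-v_N)^2\rangle^{1/2}$. Hence, simultaneously for all $B$ with $\|B\|\le1$,

$$\frac1N\sum_k\tau\big((\Pi_k-\bar\Pi)B\big)^2\le L\langle(q-v_N)^2\rangle^{1/2}. \tag{D.3}$$

The right side tends to zero in mean by Proposition C.1.

Let $R_k$ be $R$ with the $k$th summand omitted. The differences $R_k-R$ and $P_{i,k}-P_i$ have rank and norm at most one. So (D.2), (D.3), (C.1) and Proposition C.1 give

$$x_k^\top R_kx_k\approx r,\qquad x_k^\top R_kP_{i,k}x_k\approx\zeta_i,\qquad\Delta_{ik}\approx q_{ik}\approx v_* .$$

Since $Rx_k=R_kx_k/(1+w_kx_k^\top R_kx_k)$, it follows that

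$$x_k^\top Rx_k\approx\frac r{1+w_kr},\qquad b_{ik}:=x_k^\top RP_{i,k}x_k\approx\frac{\zeta_i}{1+w_kr}. \tag{D.4}$$

We will also divide by $\Delta_{ik}$. From $|b_{ik}|\le|x_k|\Delta_{ik}^{1/2}$, we have

$$\Big|\frac{b_{ik}}{\Delta_{ik}}-\frac{b_{ik}}{v_*}\Big|\le v_*^{-1}\Delta_{ik}^{-1/2}\,|x_k|\,|\Delta_{ik}-v_*| .$$

Here $\Delta_{ik}\le|x_k|^2$, and every moment of $|x_k|$ is bounded. By Cauchy–Schwarz and (C.2), the expectation of the left side, summed over $i$ and $k\in T_i$, is $o(N^2)$.

**Step 2: exact identities.** We have

$$I-R=\sum_kw_kx_kx_k^\top R,\qquad I-P_i=\sum_{k\in T_i}\frac{P_{i,k}x_kx_k^\top}{\Delta_{ik}} .$$

The second identity is checked by multiplying on the left by $x_l^\top$ for $l\in T_i$, and by vectors orthogonal to all of these. Also $P_ix_k=0$ for $k\in T_i$, while $P_i=P_{i,k}$ for $k\notin T_i$. Therefore

$$u=\frac1N\sum_kw_kx_k^\top Rx_k,\qquad\tau(R-RP_i)=\frac1N\sum_{k\in T_i}\frac{b_{ik}}{\Delta_{ik}},\qquad\tau(P_i-RP_i)=\frac1N\sum_{k\notin T_i}w_kb_{ik}.$$

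Average over $i$ and insert (D.4). Each summand is now a bounded function of $i$ times a bounded function of $k$. By (C.1), the indicators of $k\in T_i$ and $k\notin T_i$ may be replaced by $1-p$ and $p$. With $\zeta=N^{-1}\sum_i\zeta_i$, we obtain, up to errors tending to zero in probability,

$$u=\frac1N\sum_k\frac{w_kr}{1+w_kr},\qquad1+a-u-r=\frac{(1-p)\zeta}{v_*}(1-u),\qquad m-r=\frac{p\zeta}N\sum_k\frac{w_k}{1+w_kr}.$$

Cross-multiplying the last two equations eliminates $\zeta$. In the limit, this gives (D.1) almost surely for all rational $t$. Continuity and the compactness of $[0,m]$ extend it to all $t$. ∎

### D.2 The System Determines Its Own Parameter

The value of $v_*$ is still unknown. It is fixed by the requirement that a solution exist.

**Lemma D.2.** *There is at most one pair $(\theta,\mu)$, with $\theta>0$, such that $\mu$ solves the $(\theta,\delta_1)$-system. For this pair, any solution of the $(\theta,\nu)$-system equals $\nu\boxtimes\mu$.*

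*Proof.* Let $\mu'$ solve the $(\theta,\nu)$-system. As $t\to\infty$, we have $u\to0$, and the second equation of (D.1) forces $r\to m$. In particular, $u>0$. Multiplying that equation by $r$ gives

$$u(1+a-u-r)=\theta r(m-r)(1-u).$$

Near $(u,r)=(0,m)$, the implicit function theorem solves this as $r=r_\theta(u)$, where $r_\theta$ does not depend on $\nu$.

The first equation of (D.1) says that $u_{\mu'}(t)=u_\nu(t/r)$. In terms of the $S$-transform $S_\mu(-u)=(1-u)/(u\,u_\mu^{-1}(u))$, this reads

$$S_{\mu'}(-u)=S_\nu(-u)/r_\theta(u)\qquad\text{for small }u>0 .$$

The $S$-transform determines the measure and is multiplicative under $\boxtimes$ (Bercovici & Voiculescu, 1993). Since $S_{\delta_1}=1$, it only remains to show that $\theta$ is unique.

For $\nu=\delta_1$, the system becomes

$$r=\frac{tu}{1-u},\qquad1+a-u-r=\theta t(m-r). \tag{D.5}$$

If $\mu(\{0\})>0$, letting $t\to0$ gives $r\to0$ and $a+\mu(\{0\})=0$, which is impossible. Hence $u_\mu$ maps $(0,\infty)$ onto $(0,1)$. It follows that $y=\theta(1-u)/u=\theta t/r$ increases continuously from $0$ to $\infty$ with $t$.

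The second equation of (D.5) is $yr^2-(1+my)r+a+y/(y+\theta)=0$. Completing the square gives

$$\big(y(2r-m)-1\big)^2=(1+my)^2-4ay-\frac{4y^2}{y+\theta}=:\mathcal D_\theta(y).$$

The quantity being squared is continuous. It tends to $-1$ as $y\to0$ and to $+\infty$ as $y\to\infty$. So $\mathcal D_\theta$ is nonnegative on $(0,\infty)$ and vanishes somewhere in that interval. Since $\mathcal D_\theta(y)$ is strictly increasing in $\theta$ for each $y>0$, at most one $\theta$ has both properties. ∎

### D.3 Identifying the Solution

Put $h=\gamma(1-\xi)$. Equation (2) says that

$$p=\xi-\frac{\xi^2(1-\xi)^2}{a+\xi}.$$

The right side runs from $0$ to $1$ on $(0,1)$, with derivative $(1-h)^2+4h\xi>0$. So the root $\xi$ exists and is unique. We record the identities

$$h(a+\xi)=\xi(1-\xi),\qquad\sigma+\xi(1-\xi)=a+\xi,\qquad m=\sigma(1+h). \tag{D.6}$$

**Lemma D.3.** *The dilation $\mu$ of $\mathbf{TMP}_{\gamma,\xi}$ by $\sigma$ solves the $(\theta,\delta_1)$-system, with $\theta=(1-\xi)/(\gamma\sigma^2)$.*

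*Proof.* Let $z=u_{\mathbf{MP}_\gamma}(t/\sigma)\in(0,1)$. The MP equation is $t/\sigma=(1-z)(1-\gamma z)/z$. Also,

$$\int\frac{x^2\rho_\gamma(x)}{x+t/\sigma}\,dx=1-\frac{zt}\sigma .$$

Thus $u=u_\mu(t)$ satisfies $1-u=(1-z)(1-hz)$. With $r=tu/(1-u)$, we get

$$r=\sigma\frac{(1-\gamma z)(1+h-hz)}{1-hz},\qquad m-r=\sigma\gamma z\,\frac{1+h\xi-hz}{1-hz}.$$

Both are nonnegative, so $r\in[0,m]$. Moreover,

$$r+\theta t(m-r)=\frac{1-\gamma z}{1-hz}\Big[\sigma(1+h-hz)+(1-\xi)(1-z)(1+h\xi-hz)\Big].$$

By (D.6), the bracket equals $(1-hz)(1+a-(1-\xi)z)$. Since $\gamma(1+a)=\xi+h$, the right side is

$$1+a-(1+h)z+hz^2=1+a-u .$$

This is (D.5). ∎

*Proof of Theorems 4.1 and 4.2.* The expected first moments of $\mu_N$ are bounded, so the laws of $\mu_N$ are tight. Take any subsequence along which $v_N\to v_*$. By Proposition C.1, $v_*>0$.

Apply Lemma D.1 with $D=I$ along a further subsequence. Lemmas D.2 and D.3 force $(1-p)/(pv_*)=\theta$, which means $v_*=v(p,a)$. Hence

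$$v_N\to v(p,a). \tag{D.7}$$

For general $D$, the same lemmas show that every limit in law of $\mu_N$ is the deterministic measure $\nu\boxtimes\mu$. The choice $D=I$ proves Theorem 4.1.

For $D=\Sigma^{-1}$, we have $D^{1/2}KD^{1/2}=\frac{2\beta}NM^{-1}$. Neither factor of the limit has an atom at zero, and taking reciprocals commutes with $\boxtimes$. This proves Theorem 4.2. ∎

## Appendix E. Proofs of the Applications

### E.1 Proof of Proposition 5.2

By Proposition C.1, (D.7) and Markov's inequality, we can discard $o(N^2)$ pairs so that the remaining pairs satisfy, uniformly,

$$c_e\ge p^2N/2,\qquad\mathbb E\big(q_e-v(p,a)\big)^2\to0 .$$

For these pairs, Lemma A.2(b) shows that $\ell_e$ is bounded and converges in probability to $\frac12\log(2\pi v(p,a))$. Lemma A.2(a) then gives

$$Z_{G+e}(0)/Z_{G-e}(0)\to\sqrt{2\pi v(p,a)},$$

whether or not $e\in E$. The claim follows from (A.1). ∎

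### E.2 Proof of Theorem 5.1

First let $a>0$. Obtain $G_t$ by keeping each edge of $G$ independently with probability $t$, and put $\varphi(t)=\mathbb E\log Z_{G_t}(0)$. Then

$$\varphi'(t)=\frac1t\,\mathbb E\sum_{e\in E(G_t)}\log\frac{Z_{G_t}(0)}{Z_{G_t-e}(0)} .$$

The logarithms are uniformly bounded by Lemma A.2, so $|\varphi'|\le CN^2$. As in Appendix B, $\|A_t-tpJ\|/N\to0$ in probability. Proposition 5.2 holds for every $tp$-quasirandom sequence, so for each $t\in(0,1)$,

$$N^{-2}\varphi'(t)\to\frac p4\log\big(2\pi v(tp,a)\big).$$

Write $\varnothing$ for the empty graph. Bounded convergence gives

$$N^{-2}\big(\log Z_G(0)-\log Z_\varnothing(0)\big)\to\frac14\int_0^p\log\big(2\pi v(s,a)\big)\,ds. \tag{E.1}$$

To evaluate the integral, write $v=(1-p)/(p\theta)$, where

$$\theta=\frac{(1-\xi)(a+\xi)}{\xi(a+\xi^2)^2}.$$

Regard $p$ as a function of $\xi$ at fixed $a$. Direct differentiation gives

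$$p\,\frac{d\log\theta}{d\xi}=\frac d{d\xi}\Big[\log(1-\xi)+a^2\log(a+\xi)+2a\log(a+\xi^2)+(1-a)\xi-p-\frac32\xi^2\Big].$$

Integration by parts yields the stated formula for $\Phi$, for all $a\ge0$. That formula is continuous at $a=0$.

If $a=0$, apply (E.1) with $\delta$ replaced by $\delta+\lceil\eta N\rceil$. Use (B.1) for both graphs and let $\eta\to0$. This proves (E.1) for $a=0$ as well.

The theorem now follows from (A.1), together with $I_\varnothing(\delta)=(2^{\delta/2}\Gamma(\delta/2))^N$ and $|E|=pN^2/2+o(N^2)$. ∎

### E.3 Proof of Proposition 5.3

Take $\delta=2$ and write $K_{ij}=\sqrt{K_{ii}K_{jj}}\,\Omega_{ij}$. Then $dK=d\Omega\prod_iK_{ii}^{d_i/2}dK_{ii}$. So $\Omega$ is uniform on $\mathcal E_G$, and

$$I_G(2)=\operatorname{vol}(\mathcal E_G)\prod_i2^{1+d_i/2}\,\Gamma(1+d_i/2).$$

By Stirling's formula and the degree estimate in Appendix C.1, the logarithm of the product is $|E|(\log(pN)-1)+o(N^2)$. Theorem 5.1 gives the volume.

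Since $NK_{ii}\sim\chi^2_{2+d_i}$, with probability tending to one all but $o(N)$ diagonal entries of $K$ equal $p+o(1)$. Deleting the other indices does not affect limiting spectra, by interlacing. On the remaining indices, the min–max principle shows that the ordered eigenvalues of $\Omega$ and $K/p$ agree up to factors $1+o(1)$. Finally, $p/\sigma=2-\xi$, so Theorem 4.1 gives the stated limit. ∎
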